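# The Price of Two Models: What DPO Learns from Inattentive Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preference labels collected from the users of a large language model (LLM) include many random clicks. Cai and Li (2025) propose drawing the two candidate responses from models of different strength, so that a user's rate of choosing the stronger model reveals the user's attentiveness. We ask what this design does to the reward learned from the labels. When both responses come from one model, random clicks leave the learned ranking intact. With two models they can change it, even with unlimited data and an unrestricted reward class. We characterize the pairs of models that always preserve the ranking: the two models must coincide once a single response is excluded. If the stronger model wins with probability $1-\nu$ and the retained labels have mean attentiveness $\eta$, we show that the worst-case ranking error is of exact order $\min\{\nu,\sqrt{(1-\eta)\nu\log(1/\nu)}\}$. When the gap between the models is large, the error at the top of the ranking favors the weaker model. A response specific to that model needs a win rate only slightly above one half to outrank every response specific to the stronger model.

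## 1 Introduction

Preference-based alignment fits a scalar reward to pairwise comparisons and then moves an LLM toward responses with high reward. Direct preference optimization (DPO) performs both steps at once (Rafailov et al., 2023). Usually the two responses in a comparison are independent draws from one distribution. The fitted reward then ranks responses by their average win rate (Rajkumar and Agarwal, 2014; Siththaranjan et al., 2024). Replacing some labels by coin flips shrinks all win rates toward one half, so it leaves their order unchanged.

Cai and Li (2025) study labels supplied by ordinary users, many of whom may click at random. To identify these users, they draw one response from a stronger model A and the other from a weaker model B. Attentive users tend to choose A, while casual users choose the two models equally often. Their pipeline estimates attentiveness from this difference, removes the casual users, and runs DPO on the remaining labels.

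However, a filter leaves some random clicks in the data, and the argument that makes those clicks harmless relies on the symmetry that the design has removed. This raises a question: *does DPO still learn the ranking held by attentive users, and if not, how wrong can it be?*

We answer this question at the population level.

- We characterize the pairs of models that preserve every true ranking. The characterization holds for a broad class of convex losses, and it identifies a design that both reveals attentiveness and preserves the ranking (Theorem 1).
- We determine the worst-case ranking error up to absolute constants, for every win rate and every attentiveness level. The bound does not depend on the number of responses or the range of the reward (Theorem 2).
- We show that every sufficiently unequal pair of models gives an advantage to the good responses of the weaker model, and we bound the quality at which such a response overtakes those of the stronger model (Theorem 3).

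Earlier work gives sufficient conditions for a misspecified Bradley–Terry fit to rank correctly, and examples in which it fails (Tang et al., 2025; Chen et al., 2026; Xing, 2026). To our knowledge, it provides neither a converse nor an error rate for two-model sampling. Appendix A discusses this literature, and Appendix B contains the proofs.

## 2 Two-Model Sampling and the Learned Reward

### 2.1 Comparison Model

Fix a prompt and a finite set $\mathcal Y$ of responses. The two models are distributions $P_A$ and $P_B$ on $\mathcal Y$, and every response has positive probability under at least one of them. Throughout, $a\sim P_A$ and $b\sim P_B$ are independent.

A fully attentive user prefers $y$ to $y'$ with probability
$$q(y,y')=\sigma\big(u(y)-u(y')\big),\qquad \sigma(t)=1/(1+e^{-t}),$$
where $u$ is the true reward (Bradley and Terry, 1952). We call $q$ *admissible* if it has this form or is a pointwise limit of such functions. The limits include deterministic rankings, which Cai and Li use to simulate attentive users. The win rate of model A and its complement are
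$$\mu=\mathbb E\,q(a,b),\qquad \nu=1-\mu .$$
The win rates of a single response against the two models are $w_A(y)=\mathbb E\,q(y,a)$ and $w_B(y)=\mathbb E\,q(y,b)$. Thus $\mathbb E\,w_A(b)=\mathbb E[1-w_B(a)]=\nu$.

As in Cai and Li's experiments, user $j$ answers attentively with probability $\eta_j$ and otherwise tosses a fair coin. The label is $z=1$ when the user selects $a$.

### 2.2 Filtering and Reward Learning

Suppose that, given $\eta_j$, the decision to retain a sample is independent of that sample. This covers keeping all the data, filtering by true attentiveness, and filtering by the user's other labels. The retained labels then satisfy
$$\mathbb P(z=1\mid a,b)=q_\eta(a,b):=\varepsilon+\eta\,q(a,b),\qquad \eta=\mathbb E[\eta_j\mid\text{retained}],\quad \varepsilon=\frac{1-\eta}{2}.$$
We assume $0<\eta<1$. Cai and Li's filter also uses the label being retained. Appendix B.1 shows that this difference vanishes as the number of labels per user grows.

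The *learned reward* $r$ minimizes
$$L(r)=\mathbb E\big[q_\eta(a,b)\,\ell(r(a)-r(b))+q_\eta(b,a)\,\ell(r(b)-r(a))\big],\qquad \ell(t)=\log(1+e^{-t}),$$
over all functions on $\mathcal Y$. It is unique up to an additive constant. For a reference policy $P_{\rm ref}$ with full support, the population DPO policy is proportional to $P_{\rm ref}(y)e^{r(y)/\beta}$. As the temperature $\beta$ decreases to zero, this policy concentrates on the maximizers of $r$.

We measure the ranking error on the training distribution itself:
$$\mathrm{Err}=\mathbb E\Big[\,|2q(a,b)-1|\cdot\mathbf 1\big\{(2q(a,b)-1)(r(a)-r(b))\le 0\big\}\Big].$$
This is the excess probability that $r$ mispredicts an attentive user's label, with ties counted against $r$. For comparison, the rule "A always wins" has excess error at most $\nu$.

## 3 Ranking Errors under Two-Model Sampling

Our analysis starts from the optimality condition for $r$. Define the fitted preference $\hat q(y,y')=\sigma(r(y)-r(y'))$ and the increasing functions
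$$G_A(t)=\mathbb E\,\sigma(t-r(a)),\qquad G_B(t)=\mathbb E\,\sigma(t-r(b)).$$
The residuals of a response against the two models are
$$e_A(y)=\varepsilon+\eta w_A(y)-G_A(r(y)),\qquad e_B(y)=\varepsilon+\eta w_B(y)-G_B(r(y)).$$

**Lemma 1.** *For every $y\in\mathcal Y$,*
$$P_A(y)\,e_B(y)+P_B(y)\,e_A(y)=0. \tag{1}$$
*Equivalently, for every function $\phi$ on $\mathcal Y$,*
$$\mathbb E\big[(\phi(a)-\phi(b))\,(q_\eta-\hat q)(a,b)\big]=0. \tag{2}$$

Indeed, the left side of (1) is $-\partial L/\partial r(y)$, and (2) is its sum against $\phi$. The lemma says that a response typical of A is scored against B, while a response typical of B is scored against A. With clean Bradley–Terry labels the two scales agree, because $r=u$. Random clicks pull each score toward its own set of opponents, and the scales can then disagree.

### 3.1 Designs That Preserve the Ranking

**Theorem 1.** *Let $|\mathcal Y|\ge4$, let $P_A$ and $P_B$ be positive on $\mathcal Y$, and fix $\eta\in(0,1)$. The following are equivalent.*

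1. *For every true reward $u$, $u(y)>u(y')$ implies $r(y)\ge r(y')$.*
2. *For every true reward $u$, the functions $r$ and $u$ induce the same ranking.*
3. *There is a response $y_0$ such that $P_A/P_B$ is constant on $\mathcal Y\setminus\{y_0\}$.*

*The equivalence also holds for every differentiable, strictly convex loss $\ell$ that is bounded below and satisfies $\ell'(t)+\ell'(-t)<0$ for all $t$.*

The last statement covers the exponential loss and the squared loss of identity preference optimization (Azar et al., 2024). Condition 3 leaves one way to make the models unequal.

**Example 1 (A decoy design).** Take $P_B=(1-\pi)P_A+\pi\delta_{y_0}$, where $y_0$ is a poor response and $0<\pi<1$. The win rate is $\mu=\frac12+\pi(\frac12-w_A(y_0))>\frac12$, so Cai and Li's inference of attentiveness applies. Theorem 1 guarantees the correct ranking without any knowledge of $\eta$.

Two close checkpoints preserve the ranking approximately.

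**Proposition 1.** *Let $P_A,P_B$ be positive, and let $\rho$ be the range of $\log(P_A/P_B)$. Let $w(y)$ be the win rate of $y$ against the distribution proportional to $\sqrt{P_AP_B}$. If $w(y)-w(y')>\rho^2/(8\eta)$, then $r(y)>r(y')$.*

Reversals are therefore confined to gaps of second order in $\rho$, although the signal $\mu-\frac12$ can be of first order.

### 3.2 The Worst-Case Error

We now allow arbitrary models. Write $\Lambda(\nu)=\nu\log(1+1/\nu)$, with $\Lambda(0)=0$.

**Theorem 2.** *(a) For all $\mathcal Y,P_A,P_B$, all admissible $q$, and all $\eta\in(0,1)$,*
$$\mathrm{Err}\le\min\Big\{7\nu,\ 40\sqrt{(1-\eta)\Lambda(\nu)}\Big\}.$$
*(b) For every $\mu\in[\frac12,1)$ and $\eta\in(0,1)$, there are two models and a deterministic ranking with win rate exactly $\mu$ for which*
$$\mathrm{Err}\ge10^{-5}\min\Big\{\nu,\ \sqrt{(1-\eta)\Lambda(\nu)}\Big\}.$$
*Part (b) holds even if only strict reversals are counted.*

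We have not optimized the constants. The upper bound is concave in $\nu$, so it remains valid when the error and the win rate are averaged over prompts. By continuity, the reversals in (b) also occur for finite rewards $u$ with large gaps.

The theorem determines how well a filter must work. At a fixed win rate, the worst-case error decays as the square root of the remaining noise $1-\eta$. Moreover, the error is guaranteed to be $o(\nu)$ exactly when
$$1-\eta=o\big(\nu/\log(1/\nu)\big).$$
Thus a larger gap between the models makes casual users easier to detect, but it also requires cleaner labels before $r$ must improve on the order of the trivial rule's error.

For the upper bound, we order the responses by $u-r$. Equation (2) shows that the fitting error across any cut in this order is at most $\varepsilon$, and independence of $a$ and $b$ turns this into a global bound. For the lower bound, we find a pattern of eight responses that the fit cannot order correctly when the pattern has small mass. Repeating it at $\log(1/\nu)$ scales produces the logarithm.

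### 3.3 The Advantage of the Weaker Model

The next result concerns every pair of models with a large gap. Call $y$ *specific to A* if $P_B(y)=0$, and *specific to B* if $P_A(y)=0$. Define $t^\circ$ and $\tau$ by
$$G_B(t^\circ)=1-\varepsilon,\qquad G_A(t^\circ)=\varepsilon+\eta\tau .$$
The number $t^\circ$ is the reward of a response specific to A that beats everything B generates. Let $\omega=\sum_y\min\{P_A(y),P_B(y)\}$ be the overlap of the models, and put $\nu'=\nu+\omega/\eta$.

**Theorem 3.** *A response $y$ specific to B with $w_A(y)>\tau$ has a higher learned reward than every response specific to A. Moreover:*

*(a) If $4\eta\nu'<1-\eta^2$, then*
$$\tau\le\frac12+\frac{\nu'}{1-\eta^2-4\eta\nu'} .$$

*(b) If $\omega=0$, then $\tau\ge\frac12+\frac{\nu}{1+\eta^2}$. For every $\nu$ and $\eta$, this value and the value $\frac12+\frac{\nu}{1-\eta^2+2\eta^2\nu}$ are both attained with $\omega=0$.*

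For models with disjoint supports, the lower bound is therefore exact, and the upper bound is sharp to first order in $\nu$. In general $\omega\le\sqrt{2\nu}$, so for fixed $\eta$ the bound in (a) tends to $\frac12$ as $\mu\to1$, uniformly over all pairs of models.

The reason is a ceiling on the observed win rate. No response can beat B in more than a fraction $1-\varepsilon$ of the labels, and an average response of A already comes close to that fraction. A perfect response of A therefore looks barely better than average. A response of B is compared with A, where a win rate above one half is enough to look better than average.

## 4 A Numerical Example

Cai and Li's main pair of models has $\mu=0.98$. The table evaluates Theorem 3 for a prompt with this win rate and $\omega=0$, under three of their attentiveness distributions before filtering.

| Attentiveness distribution | $\eta$ | Interval containing $\tau$ |
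|---|---|---|
| $\mathrm{Beta}(4,4)$ | $0.5$ | $[0.516,\ 0.529]$ |
| $\mathrm{Beta}(6,2)$ | $0.75$ | $[0.512,\ 0.553]$ |
| $0.2\,\delta_{0.2}+0.8\,\delta_{0.98}$ | $0.824$ | $[0.511,\ 0.579]$ |

**Example 2 (A reversal at the top).** Attentive users rank four responses deterministically as excellent, good, fair, poor. Model A generates the excellent response with probability $0.44$ and the fair one otherwise. Model B generates the good response with probability $1/28$ and the poor one otherwise. Then $\mu=0.98$ and $w_A(\text{good})=0.56$.

At $\eta=0.75$, the table gives $r(\text{good})>r(\text{excellent})$. These two responses are compared directly in the data, and $87.5\%$ of those labels favor the excellent one. Nevertheless, the DPO policy converges to the good response as $\beta\to0$. Drawing both responses from $(P_A+P_B)/2$, with the same users, gives the correct ranking.

The same reversal occurs at every $\eta<1$ once the good response is rare enough that $0<\nu\le(1-\eta^2)/21$. It also survives small perturbations that give both models full support.

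## 5 Discussion and Conclusions

Our results concern the population minimizer over an unrestricted reward class. They do not measure the effect in a neural model trained on finitely many prompts, and we have run no LLM experiments. They are consistent with the gains from filtering reported by Cai and Li, since the bound in Theorem 2 improves as $\eta$ increases.

Correcting the loss is an alternative to changing the design. Robust DPO (Chowdhury et al., 2024) restores the clean objective when given the exact flip rate $\varepsilon$, which can be estimated if $\mu\ne\frac12$ is known. With an underestimate $\varepsilon'$, it replaces $\eta$ by $\eta/(1-2\varepsilon')<1$, and all our results apply with that value. Label smoothing reduces $\eta$, so it can create these reversals even when every user is attentive.

In summary, two-model sampling makes inattention both detectable and harmful to the learned ranking. The decoy design keeps the first property and avoids the second. A natural next step is to compare the designs at finite sample sizes, where the cost of spending labels on a decoy also matters.

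## Appendix A Related Work

### A.1 Sampling and Misspecified Rankings

Rajkumar and Agarwal (2014) and Siththaranjan et al. (2024) relate the Bradley–Terry fit to ranking by average win rate. Tang et al. (2025) show that product sampling gives this ranking and that other matchmaking schemes can misrank transitive players. Chen et al. (2026) study how a common sampling distribution affects alignment, and prove order preservation for strongly transitive preferences. The sufficiency part of Theorem 1 uses this known argument, once the decoy design is seen to have product weights. Our contributions are the converse and the quantitative results for all other two-model designs.

Duchi et al. (2010) establish the inconsistency of convex pairwise ranking losses on general comparison distributions. Gölz et al. (2025) bound the welfare lost when users have different utilities. In our setting all attentive users share one reward, and random clicks are the only misspecification.

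### A.2 Noisy and Inattentive Annotators

Long and Servedio (2010) show that random label flips can defeat convex losses over linear classes. Our reversals are an instance of that phenomenon, with reward differences as the linear class. Natarajan et al. (2013), Chowdhury et al. (2024) and Wang et al. (2026) correct the loss for such flips. Xing (2026) exhibits a Bradley–Terry reversal when attention varies across response pairs. Here attention is the same on every pair, and the reversal comes from how the pairs are generated.

## Appendix B Theoretical Details

### B.1 Preliminaries

**Existence and continuity.** The graph of pairs sampled with positive probability is connected. Since $q_\eta\in[\varepsilon,1-\varepsilon]$, each edge contributes a strictly convex function of its reward difference. This function tends to infinity in both directions, uniformly in $q$. Hence the minimizer normalized by $\sum_y r(y)=0$ exists, is unique, and depends continuously on the coefficients of $L$. The same holds for the losses in Theorem 1, because they satisfy $\ell'(0)<0$ and are bounded below.

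**The filter of Cai and Li.** Let $\frac12<\mu<1$. By monotonicity of the likelihood ratio, their filter keeps a user when the number $S$ of votes for A among $n$ labels reaches a threshold $s$. Compare it with the rule that keeps label $i$ when $S-z_i\ge s$, which Section 2.2 covers. The rules can differ only when $S-z_i=s-1$. Given $\eta_j$, this is a binomial point probability with success parameter in $[\frac12,\mu]$, so it is $O(n^{-1/2})$.

Suppose the retained fraction stays bounded away from zero and its mean attentiveness tends to $\eta\in(0,1)$. Then the retained samples converge in law to those of Section 2.2. By continuity, every strict reversal persists for large $n$. We do not claim our positive results for this filter at a fixed $n$.

**Admissible preferences.** Let $q$ be the limit of the preferences given by rewards $u_n$. We use two properties.

- **(P1)** If $q(y,y')\ge\frac12$, then $q(y,k)\ge q(y',k)$ for all $k$. This holds because $\liminf_n(u_n(y)-u_n(y'))\ge0$ and $\sigma$ is increasing and Lipschitz. In particular, the relation $q(y,y')\ge\frac12$ is a total preorder.
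- **(P2)** There is a linear order on $\mathcal Y$ such that $q(y,y')\ge\hat q(y,y')$ whenever $y$ is above $y'$. To obtain it, sort $\mathcal Y$ by $u_n-r$ and pass to a subsequence on which the order is constant.

The next lemma limits how far the fit can separate the two models.

**Lemma 2.** *For every real $t$, put $m_A=1-2G_A(t)$ and $m_B=2G_B(t)-1$. Then*
$$m_A+m_B\le\eta\,(1+m_Am_B), \tag{3}$$
$$16\,G_A'(t)\,G_B'(t)\ge\varepsilon\,\mathbb P\big(r(b)<t<r(a)\big). \tag{4}$$

*Proof.* For nondecreasing $\psi$, the difference $\Delta=\psi(r(a))-\psi(r(b))$ satisfies $\Delta\cdot(2\hat q(a,b)-1)\ge0$. Since $|2q_\eta-1|\le\eta$, equation (2) gives
$$\mathbb E\big[|\Delta|\,|2\hat q(a,b)-1|\big]\le\eta\,\mathbb E|\Delta|. \tag{5}$$

First take $\psi(s)=\tanh\frac{s-t}2$. The variables $X=\psi(r(a))$ and $X'=-\psi(r(b))$ are independent, with means $m_A$ and $m_B$. We have $\Delta=X+X'$, and the addition formula for $\tanh$ gives $2\hat q(a,b)-1=\Delta/(1+XX')$. By Cauchy–Schwarz and (5),
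$$(\mathbb E|\Delta|)^2\le\mathbb E\Big[\frac{\Delta^2}{1+XX'}\Big]\,\mathbb E[1+XX']\le\eta\,\mathbb E|\Delta|\,(1+m_Am_B).$$
This proves (3), because $m_A+m_B\le\mathbb E|\Delta|$.

Next take $\psi(s)=\mathbf 1\{s>t\}$ and let $C=\{\Delta\ne0\}$. Then (5) reads
$$\mathbb E\big[\mathbf 1_C\,\sigma(-|r(a)-r(b)|)\big]\ge\varepsilon\,\mathbb P(C).$$
On $C$, the bound $\sigma'(s)\ge e^{-|s|}/4$ gives
$$\sigma(-|r(a)-r(b)|)\le e^{-|r(a)-t|}e^{-|r(b)-t|}\le16\,\sigma'(t-r(a))\,\sigma'(t-r(b)).$$
Independence now gives (4). ∎

### B.2 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Put $g(s,t)=(1-s)\ell'(-t)-s\,\ell'(t)$ for $0<s<1$. This function is continuous, strictly increasing in $s$, and strictly decreasing in $t$. It satisfies $g(1-s,-t)=-g(s,t)$, so $g(\frac12,0)=0$. With $\lambda=P_A/P_B$, the optimality condition at $y$ is
$$\sum_{k\ne y}W(y,k)\,g\big(q_\eta(y,k),\,r(y)-r(k)\big)=0,\qquad W(y,k)=P_B(y)P_B(k)(\lambda_y+\lambda_k). \tag{6}$$
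We call the factor $g(\cdot,\cdot)$ the residual of $y$ against $k$. Clearly 2 implies 1.

*3 implies 2.* Let $\lambda=c$ outside $y_0$. Set $m(y)=\sqrt{2c}\,P_B(y)$ for $y\ne y_0$, and $m(y_0)=P_B(y_0)(\lambda_{y_0}+c)/\sqrt{2c}$. Then $W(y,k)=m(y)m(k)$ for $y\ne k$, and (6) becomes
$$\sum_{k\in\mathcal Y}m(k)\,g\big(q_\eta(y,k),\,r(y)-r(k)\big)=0 .$$
Suppose $u(y)\ge u(y')$ and $r(y)\le r(y')$, with at least one inequality strict. Every term in the sum for $y$ then exceeds the corresponding term for $y'$, which is impossible.

*1 implies 3.* By continuity of $r$ in $u$, condition 1 forces $r(y)=r(y')$ whenever $u(y)=u(y')$. Fix distinct $y,y',k$, and let $R$ be the nonempty set of remaining responses. Set $u=M$ at $k$, $u=0$ on $\{y,y'\}$, and $u=-M$ on $R$. Then $r$ is constant on each of these three classes. Let $g_1$ and $g_2$ be the residuals of the middle class against $k$ and against $R$.

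We claim that $(g_1,g_2)\ne(0,0)$ for large $M$. If both vanish, (6) at $k$ shows that the residual of $k$ against $R$ vanishes too. Let $t(s)$ be the unique zero of $g(s,\cdot)$. It is continuous in $s$ and positive for $s>\frac12$. Reward differences add, so
$$t\big(\varepsilon+\eta\sigma(2M)\big)=2\,t\big(\varepsilon+\eta\sigma(M)\big).$$
As $M\to\infty$, the two sides tend to the different limits $t(1-\varepsilon)$ and $2t(1-\varepsilon)$. This proves the claim.

By (6), the positive vectors $\big(W(y,k),\sum_{l\in R}W(y,l)\big)$ and $\big(W(y',k),\sum_{l\in R}W(y',l)\big)$ are both orthogonal to $(g_1,g_2)$. They are therefore proportional, and
$$\frac{W(y,k)}{W(y',k)}=\frac{\sum_{l\notin\{y,y'\}}W(y,l)}{\sum_{l\notin\{y,y'\}}W(y',l)} .$$
Hence $(\lambda_y+\lambda_k)/(\lambda_{y'}+\lambda_k)$ does not depend on $k\notin\{y,y'\}$. It follows that whenever $\lambda_y\ne\lambda_{y'}$, the function $\lambda$ is constant outside $\{y,y'\}$.

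If $\lambda$ is not constant, choose such a pair and let $c$ be the value outside it. We may assume $\lambda_y\ne c$. Apply the same conclusion to $\{y,k\}$ for some $k\notin\{y,y'\}$. Its complement contains $y'$ and a fourth response, so $\lambda_{y'}=c$. Thus condition 3 holds with $y_0=y$. ∎

*Proof of Proposition 1.* Let $m$ be the distribution proportional to $\sqrt{P_AP_B}$. Then $W(y,k)$ is proportional to $m(y)m(k)c(y,k)$, where
$$c(y,k)=\cosh\big(\tfrac12\log(\lambda_y/\lambda_k)\big)\in[1,\cosh(\rho/2)].$$
If $\bar c$ is the midpoint of this interval, then $|1-c/\bar c|\le\tanh^2(\rho/4)\le\rho^2/16$. For the logistic loss the residual is $q_\eta-\hat q\in[-1,1]$, so (6) gives
$$\Big|\varepsilon+\eta w(y)-\sum_km(k)\,\sigma(r(y)-r(k))\Big|\le\rho^2/16 .$$
Comparing $y$ with $y'$ shows that $r(y)\le r(y')$ implies $\eta(w(y)-w(y'))\le\rho^2/8$. ∎

### B.3 Proof of Theorem 2(a)

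We first prove the bound $7\nu$ and then the square-root bound.

#### B.3.1 The Linear Bound

Pairs with $q(a,b)\le\frac12$ contribute at most $\mathbb E(1-2q(a,b))_+\le\nu$ to the error. Every other erroneous pair has $q(a,b)>\frac12$ and $r(a)\le r(b)$. We divide these pairs into two types.

*Type I: $P_A(a)P_B(b)\le P_A(b)P_B(a)$.* Exchanging $a$ and $b$ bounds their total contribution by $\mathbb E(1-2q(a,b))_+\le\nu$.

*Type II: $P_A(a)P_B(b)>P_A(b)P_B(a)$.* Put $s=P_B(a)/P_A(a)$ and $s'=P_A(b)/P_B(b)$, so that $ss'<1$. Property (P1) and $r(a)\le r(b)$ give $e_A(a)\ge e_A(b)$ and $e_B(a)\ge e_B(b)$. By (1),
$$e_B(a)=-s\,e_A(a)\le-s\,e_A(b)=ss'\,e_B(b)\le ss'\,e_B(a).$$
Thus $e_B(b)\le e_B(a)\le0$, and $e_A(b)=-s'e_B(b)\ge0$. Writing $x=1-w_B(a)$ and $x'=w_A(b)$, we obtain
$$1-G_B(r(a))\le\varepsilon+\eta x,\qquad G_A(r(a))\le G_A(r(b))\le\varepsilon+\eta x'. \tag{7}$$

We bound the probability of Type II in two ways. For fixed $a$, the event $r(b)\ge r(a)$ has probability at most $2(1-G_B(r(a)))$. The first inequality in (7) therefore gives $\mathbb P(\text{Type II})\le2(\varepsilon+\nu)$.

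For the second bound, apply (3) at $t=r(a)$. By (7), $m_B\ge\eta(1-2x)$ and $m_A\ge\eta(1-2x')$. The function $m+m'-\eta(1+mm')$ increases in each argument on $[-1,1]^2$, so we may substitute these lower bounds into (3). Rearranging shows that every Type II pair satisfies
$$1\le2(x+x')+\frac{4\eta^2}{1-\eta^2}\,xx'\le2(x+x')+\frac{xx'}{\varepsilon}.$$
For a random pair, $x$ and $x'$ are independent and nonnegative, each with mean $\nu$. Markov's inequality gives $\mathbb P(\text{Type II})\le4\nu+\nu^2/\varepsilon$.

Use the first bound when $\nu\ge\varepsilon$ and the second otherwise. In both cases $\mathbb P(\text{Type II})\le5\nu$, so $\mathrm{Err}\le7\nu$.

#### B.3.2 The Square-Root Bound

The next lemma is a weighted form of the elementary fact that a dense graph has a large cut in every ordering of its vertices.

**Lemma 3.** *Let $K$ be admissible and let $\kappa=\mathbb E\,K(b,a)$. Let $0\le M(y,y')\le K(y',y)$ and $M(y,y)=0$. Suppose that, in some linear order on $\mathcal Y$, every upper set $T$ satisfies*
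$$\mathbb E\big[M(a,b)\,|\mathbf 1_T(a)-\mathbf 1_T(b)|\big]\le\varepsilon .$$
*Then $\mathbb E\,M(a,b)\le4\sqrt{2\varepsilon\Lambda(\kappa)}$.*

*Proof.* The case $\kappa=0$ is immediate. Otherwise define
$$F(y)=\mathbb P\big(K(y,a)\ge\tfrac12\big),\qquad f(y)=\frac1{F(y)+\kappa},\qquad h(y')=\mathbb E\,K(y',a)+\kappa .$$
By (P1), $K(y',a)\ge K(y',y)$ whenever $K(y,a)\ge\frac12$. Hence $K(y',y)(F(y)+\kappa)\le h(y')$, and so $M(y,y')\le f(y)h(y')$. We have $\mathbb E\,h(b)=2\kappa$. Since $F$ is the distribution function of $P_A$ in a total preorder, $F(a)$ stochastically dominates a uniform variable on $[0,1]$. Therefore $\mathbb E f(a)\le\log(1+1/\kappa)$.

Partition $[0,1]$, in the given linear order, into intervals of lengths $P_B(y)h(y)/(2\kappa)$. Let $c(y)$ be the midpoint of the interval of $y$. Integrating the hypothesis for $T=\{y:c(y)>t\}$ over $t\in[0,1]$ gives
$$\mathbb E\big[M(a,b)\,|c(a)-c(b)|\big]\le\varepsilon .$$
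For any $s>0$, pairs whose midpoints are at distance at least $s$ thus contribute at most $\varepsilon/s$ to $\mathbb E\,M(a,b)$.

If $y'\ne y$ and $|c(y)-c(y')|<s$, the whole interval of $y'$ lies within distance $2s$ of $c(y)$. For fixed $y$, these responses have $\sum_{y'}P_B(y')h(y')\le8\kappa s$. Consequently,
$$\mathbb E\,M(a,b)\le\varepsilon/s+8s\Lambda(\kappa).$$
Optimizing over $s$ proves the lemma. ∎

We may assume $\nu>0$. Order $\mathcal Y$ as in (P2). For an upper set $T$, equation (2) and the bound $|q-q_\eta|\le\varepsilon$ give
$$\mathbb E\big[|q-\hat q|(a,b)\,|\mathbf 1_T(a)-\mathbf 1_T(b)|\big]=\mathbb E\big[(q-q_\eta)(a,b)\,(\mathbf 1_T(a)-\mathbf 1_T(b))\big]\le\varepsilon .$$
Let $R_1=\mathbb E(\hat q-q)_+(a,b)$ and $R_2=\mathbb E(q-\hat q)_+(a,b)$. On an erroneous pair $|q-\hat q|\ge|q-\frac12|$, so $\mathrm{Err}\le2(R_1+R_2)$.

Apply Lemma 3 with $(M,K)=((\hat q-q)_+,q)$ and with $(M,K)=((q-\hat q)_+,\hat q)$. Since $\mathbb E\,\hat q(b,a)\le\nu+R_2$ and $\Lambda$ is increasing,
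$$R_1\le4\sqrt{2\varepsilon\Lambda(\nu)},\qquad R_2\le4\sqrt{2\varepsilon\Lambda(\nu+R_2)} .$$
Put $Z=\sqrt{\varepsilon\Lambda(\nu)}$, and note that $\Lambda(s)/s$ is decreasing.

- If $R_2\le\nu$, then $R_2\le8Z$, so $\mathrm{Err}\le28Z$.
- If $R_2>\nu$, then $R_2^2\le32\varepsilon\Lambda(2R_2)\le64Z^2R_2/\nu$. Hence $\nu\le8Z$, and the linear bound gives $\mathrm{Err}\le56Z$.

Finally, $56Z\le40\sqrt{(1-\eta)\Lambda(\nu)}$. ∎

### B.4 Proof of Theorem 2(b)

We use disjoint supports and a deterministic ranking. Equation (1) then becomes
$$G_B(r(y))=\varepsilon+\eta w_B(y)\ \text{ on the support of }P_A,\qquad G_A(r(y))=\varepsilon+\eta w_A(y)\ \text{ on the support of }P_B. \tag{8}$$
In particular, $r$ is nondecreasing in quality within each support. Let $a^+$ be the best response of A and $b^-$ the worst response of B.

An *$(\alpha,\gamma)$-block* consists of eight consecutive responses $y_1,\dots,y_8$, in increasing order of quality, with the following probabilities.

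| | $y_1$ | $y_2$ | $y_3$ | $y_4$ | $y_5$ | $y_6$ | $y_7$ | $y_8$ |
|---|---|---|---|---|---|---|---|---|
| $P_A$ | $0$ | $\alpha$ | $0$ | $\alpha$ | $0$ | $6\alpha$ | $0$ | $\alpha$ |
| $P_B$ | $\gamma$ | $0$ | $6\gamma$ | $0$ | $\gamma$ | $0$ | $\gamma$ | $0$ |

**Lemma 4.** *Suppose $P_A(a^+)P_B(b^-)\ge\frac14$ and $0<\alpha\gamma\le2^{-12}\varepsilon$. Then every $(\alpha,\gamma)$-block has $r(y_i)>r(y_{i+1})$ for some $i$.*

*Proof.* Write $r_i=r(y_i)$, and suppose $r_1\le\dots\le r_8$. Since $r(b^-)\le r_1$ and $r_8\le r(a^+)$, inequality (4) gives $G_A'G_B'\ge\varepsilon/64$ on $(r_2,r_7)$. By (8),
$$G_A(r_7)-G_A(r_1)=8\eta\alpha,\qquad G_B(r_8)-G_B(r_2)=8\eta\gamma .$$
Cauchy–Schwarz yields
$$(r_7-r_2)\frac{\sqrt\varepsilon}{8}\le\int_{r_2}^{r_7}\sqrt{G_A'G_B'}\le8\sqrt{\alpha\gamma},$$
so $r_7-r_2\le1$.

On $[r_2,r_4]$, the function $G_B$ increases by $6\eta\gamma$, while $G_A$ increases by at most $G_A(r_5)-G_A(r_1)=2\eta\alpha$. Thus $G_B'/G_A'\ge3\gamma/\alpha$ somewhere in this interval.

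On $[r_5,r_7]$, the function $G_A$ increases by $6\eta\alpha$, while $G_B$ increases by at most $G_B(r_8)-G_B(r_4)=2\eta\gamma$. Thus $G_B'/G_A'\le\gamma/(3\alpha)$ somewhere in this interval.

Because $|\sigma''|\le\sigma'$, the function $\log(G_B'/G_A')$ is $2$-Lipschitz. It follows that $\log9\le2(r_7-r_2)\le2$, which is false. ∎

Given $\nu\in(0,\frac12]$, set
$$J=\lceil\log_2(1/\nu)\rceil,\qquad D=\frac{\nu}{108^2J},\qquad N=\big\lceil64\sqrt{D/\varepsilon}\big\rceil,\qquad s=\sqrt{2^{J-1}D}\le\frac1{108}.$$
Create $J$ groups in increasing order of quality. Group $j$ consists of $N$ consecutive blocks with
$$\alpha_j=2^{j-J}s/N,\qquad\gamma_j=2^{1-j}s/N .$$
Then $\alpha_j\gamma_j=D/N^2\le2^{-12}\varepsilon$. The blocks have total mass at most $18s\le\frac16$ under each model.

A response of B in group $j'$ can beat a response of A in group $j$ only if $j\le j'$. The total probability $\nu_0$ of such wins therefore satisfies
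$$\nu_0\le81D\sum_{j\le j'}2^{j-j'}\le162JD<\nu .$$
Place $b^-$ below all blocks and give it the remaining mass of B. Below $b^-$, place a response of A with mass $\nu-\nu_0$. Above all blocks, place $a^+$ with the remaining mass of A. The win rate is exactly $1-\nu$, and $P_A(a^+)P_B(b^-)\ge\frac13\cdot\frac56>\frac14$.

By Lemma 4, each of the $JN$ blocks contains a strictly reversed pair of probability at least $D/N^2$. Using $N\le2\max\{1,64\sqrt{D/\varepsilon}\}$, we obtain
$$\mathrm{Err}\ge\frac{JD}{N}\ge\min\Big\{\frac{\nu}{2\cdot108^2},\ \frac{\sqrt{J\nu\varepsilon}}{128\cdot108}\Big\}.$$
Since $\log(1+1/\nu)\le2J$, we have $J\nu\varepsilon\ge(1-\eta)\Lambda(\nu)/4$. This proves the claim with constant $1/27648>10^{-5}$. ∎

### B.5 Proof of Theorem 3

If $y$ is specific to A, then (1) gives $G_B(r(y))=\varepsilon+\eta w_B(y)\le1-\varepsilon$, so $r(y)\le t^\circ$. If $y$ is specific to B, then $G_A(r(y))=\varepsilon+\eta w_A(y)$, so $r(y)>t^\circ$ exactly when $w_A(y)>\tau$. This proves the first assertion.

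For the bounds on $\tau$, put $\theta=\eta\nu'=\eta\nu+\omega$ and $T=\sigma(r(b)-t^\circ)$, so that $\mathbb E\,T=\varepsilon$. Define
$$d(y)=\mathbb E\,\sigma(r(b)-r(y))-\varepsilon=\eta(1-w_B(y))+e_B(y).$$
Equation (1) and $|e_A|,|e_B|\le1$ give $P_A(y)|e_B(y)|\le\min\{P_A(y),P_B(y)\}$. Hence $\mathbb E|e_B(a)|\le\omega$ and $\mathbb E\,d(a)_+\le\theta$.

*Step 1: $T$ is close to its mean.* For each $b$,
$$(T-\varepsilon)_+\le\big(G_A(r(b))-\varepsilon\big)_++\mathbb E_a\big(T-\sigma(r(b)-r(a))\big)_+ .$$
The first term has mean at most $\eta\nu+\mathbb E\,e_A(b)_-$, which equals $\eta\nu+\mathbb E\,e_B(a)_+$ by (1). In the second term, the sign of the difference depends only on $a$. Its mean is therefore $\mathbb E\,d(a)_-\le\mathbb E\,e_B(a)_-$. Adding the two bounds gives
$$\mathbb E(\varepsilon-T)_+=\mathbb E(T-\varepsilon)_+\le\theta. \tag{9}$$

*Step 2: a formula for $\tau$.* Let $H(a)=\tanh\frac{t^\circ-r(a)}2$. By the definition of $\tau$,
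$$\mathbb E\,H(a)=2G_A(t^\circ)-1=2\eta\big(\tau-\tfrac12\big).$$
Fix $a$ with $r(a)\le t^\circ$, and put
$$k=e^{t^\circ-r(a)}\ge1,\qquad \Phi(p)=\frac{kp}{1-p+kp}-p .$$
The function $\Phi$ is concave on $[0,1]$, vanishes at both endpoints, and satisfies $\mathbb E\,\Phi(T)=d(a)$. Solving for $k$ in terms of $\Phi(\varepsilon)$ gives
$$H(a)=\frac{k-1}{k+1}=\frac{2\Phi(\varepsilon)}{1-\eta^2+2\eta\,\Phi(\varepsilon)} . \tag{10}$$

*Step 3: the upper bound.* By concavity,
$$\Phi(p)\ge\Phi(\varepsilon)\Big[1-\frac{(\varepsilon-p)_+}{\varepsilon}-\frac{(p-\varepsilon)_+}{1-\varepsilon}\Big].$$
Since $4\varepsilon(1-\varepsilon)=1-\eta^2$, inequality (9) implies $d(a)\ge\Phi(\varepsilon)\big(1-\frac{4\theta}{1-\eta^2}\big)$. When $4\theta<1-\eta^2$, equation (10) then yields
$$H(a)\le\frac{2\,d(a)_+}{1-\eta^2-4\theta}.$$
This also holds when $r(a)>t^\circ$, since $H(a)$ is then negative. Taking expectations proves (a).

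*Step 4: the lower bound and sharpness.* Let $\omega=0$. Then $r(a)\le t^\circ$ and $d(a)=\eta x$, where $x=1-w_B(a)\in[0,1]$ has mean $\nu$. Jensen's inequality gives $\Phi(\varepsilon)\ge\eta x$. By (10),
$$\tau-\frac12\ \ge\ \mathbb E\Big[\frac{x}{1-\eta^2+2\eta^2x}\Big]\ \ge\ \frac{\nu}{1+\eta^2}.$$
If $P_B$ is a point mass, then $T=\varepsilon$ and the first inequality is an equality. In that case an admissible $q$ can realize any finitely supported distribution of $x$ on $[0,1]$. Choosing $x\in\{0,1\}$ with mean $\nu$, or $x\equiv\nu$, gives the two values in (b). ∎

Finally, we verify the bound on the overlap used in Section 3.3. With $v=\min\{P_A,P_B\}$, the identity $q(y,y')+q(y',y)=1$ gives $\nu\ge\sum_{y,y'}v(y)v(y')q(y',y)=\omega^2/2$.
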